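# A Dichotomy for Forbidden-Pattern Axioms in First-Order Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference is known to run in polynomial time for two-variable theories and for a few axioms with more variables. Kazemi, Kimmig, Van den Broeck and Poole lifted three such theories by domain recursion: the S4 clause, symmetric transitivity and the birthday paradox. They asked where the boundary of liftability lies. Each of their three theories forbids one induced subgraph $H$ in a symmetric relation, and we determine the boundary for all axioms of this form. If $H$ is an induced subgraph of the four-vertex path $P_4$, the axiom is domain-liftable together with any two-variable theory. For every other $H$, there is a two-variable theory with which weighted model counting is $\#\mathrm P_1$-hard. We also show that for almost every $H$ the axiom is hard on its own. If $H$ is prime and has at least five vertices, counting the labeled $H$-free graphs with given numbers of vertices and edges is $\#\mathrm P_1$-complete. This covers the $P_5$-free and the $C_5$-free graphs.

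## 1 Introduction

A statistical relational model describes a distribution over relations by a few weighted formulas that treat all individuals alike. *Lifted inference* [15] uses this symmetry to avoid working with the ground model. Its central task is weighted first-order model counting (WFOMC). A theory is *domain-liftable* if this task takes time polynomial in the number of individuals [20].

All theories in the two-variable fragment $\mathit{FO}^2$ are domain-liftable [20, 21], even with counting quantifiers [11], while some three-variable theories are $\#\mathrm P_1$-hard [2]. Much work has therefore gone into finding *axioms* that can be imposed on one predicate of a two-variable theory without losing liftability. Kazemi et al. [7] allowed clauses with two literals of a binary predicate, under a restriction on how the other clauses use that predicate. Later additions include functionality [10], trees [19], linear orders [17], and acyclicity and connectivity [9, 13]. Zou et al. [22] count graphs of bounded treewidth with any monadic second-order property.

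Less is known about hardness. Kuusisto and Lutz [10] classified the quantifier-prefix classes, but this does not tell which individual sentences of a hard class are hard. Kuang et al. [8] proved hardness for two linear orders and for two acyclic relations. Kuželka [12] constructed hard sentences with function symbols by simulating a machine.

This paper starts from the three examples that Kazemi et al. [7] lifted by domain recursion: symmetric transitivity, the birthday paradox, and the S4 clause of Beame et al. [2]. They proposed characterizing the theories that their method can and cannot lift, with a dichotomy as the eventual goal. Their examples have a common form. Up to two-variable side conditions, each says that a graph has no induced copy of one fixed graph $H$, which is a path on three or four vertices. We ask which other graphs $H$ could take that place.

We answer this question completely. Forbidding $H$ is a liftable axiom if $H$ is an induced subgraph of $P_4$, and it gives a $\#\mathrm P_1$-hard problem otherwise (Theorem 1). To our knowledge, no such classification of individual axioms was known for a family with unboundedly many variables. We then show that two-variable side theories add no difficulty to any hereditary class that is closed under substitution and contains the edgeless graphs (Theorem 2). It follows that for almost every $H$, counting labeled $H$-free graphs by vertices and edges is $\#\mathrm P_1$-complete (Theorem 3). These are ordinary enumeration problems, of the kind whose complexity is surveyed by Pak [14], and their definitions do not refer to a machine.

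The proofs use several earlier ideas. We reduce from a tiling problem of Kuang et al. [8]. We shrink $H$ by deleting vertices of minimum or maximum degree, as Aravind, Sandeep and Sivadasan [1] did for edge modification problems. Their reduction attaches gadgets to all tuples of vertices of an input graph. In WFOMC there is no input graph, and our main step is to obtain the effect of these gadgets from population sizes and weights alone. Theorem 2 counts fixed points of a $p$-group, a device used for congruences in labeled enumeration [3] and for hardness of subgraph counting [5]. The path $P_4$ is also the known boundary for isomorphism testing and for well-quasi-ordering of $H$-free graphs; see [4].

## 2 Background and Notation

We work with function-free first-order logic with equality over one **population** of $N$ individuals. Each predicate has one weight for its true ground atoms and one for its false ones. The weight of an interpretation is the product of the weights of its ground atoms, and the **WFOMC** of a theory is the total weight of its models. By $\mathit{FO}^2$ we mean the sentences with two variables and predicates of arity at most two. Several populations can be represented by unary predicates of prescribed sizes, and our algorithms allow this.

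Graphs are finite and simple. We write $P_h$, $C_h$ and $K_h$ for the path, cycle and clique on $h$ vertices, and $\overline H$ for the complement of $H$. The **diamond** is $K_4$ minus an edge. A graph is **$H$-free** if it has no induced subgraph isomorphic to $H$. We write $H\subseteq P_4$ if $H$ is isomorphic to an induced subgraph of $P_4$. The nonempty graphs with this property are
$$K_1,\quad K_2,\quad \overline{K_2},\quad P_3,\quad \overline{P_3},\quad P_4 .$$
This list is closed under complementation.

### 2.1 Domain-Liftability and Hardness

The theory is always fixed. The input consists of $N$ in unary and rational weights in binary. A theory is **domain-liftable** if its WFOMC is computable in time polynomial in the length of this input.

The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input [18]. A fixed number of unary arguments can be encoded as one by a pairing function. All reductions are polynomial-time Turing reductions. As in [8], a reduction to WFOMC may query the oracle with different weights. A polynomial-time algorithm for a $\#\mathrm P_1$-hard problem would imply $\mathrm E=\mathrm{NE}$; see [8, Corollary 2.1].

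### 2.2 Forbidden-Pattern Axioms

**Definition 1.** Let $H$ be a graph on $\{1,\dots,h\}$, where $h\ge1$. The axiom $\alpha_H$ says that a binary predicate $\mathsf S$ is irreflexive and symmetric, and that all pairwise distinct $x_1,\dots,x_h$ satisfy the clause
$$\bigvee_{i<j,\ ij\in E(H)}\neg \mathsf S(x_i,x_j)\ \vee\bigvee_{i<j,\ ij\notin E(H)}\mathsf S(x_i,x_j).$$

The models of $\alpha_H$ are the $H$-free graphs on the population. Every clause over a symmetric predicate with exactly one literal for each pair of its distinct variables has this form.

**Definition 2.** We call $\alpha_H$ a **liftable axiom** if $\alpha_H\wedge\beta$ is domain-liftable for every $\beta\in\mathit{FO}^2$. The **side theory** $\beta$ may use $\mathsf S$ without restriction.

### 2.3 Converting WFOMC into Colored Graph Counting

A **$k$-colored graph** is a graph with an arbitrary map from its vertices to $[k]=\{1,\dots,k\}$. For $\mathbf n\in\mathbb N^k$, fix a set $V(\mathbf n)$ with $n_i$ vertices of color $i$, and write $|\mathbf n|=\sum_i n_i$. Let $e_{ij}(G)$ be the number of edges of $G$ whose ends have colors $i$ and $j$. For variables $w_{ij}=w_{ji}$, put $w^G=\prod_{i\le j}w_{ij}^{e_{ij}(G)}$.

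For a class $\mathcal K$ of $k$-colored graphs that is closed under color-preserving isomorphism, define
$$Z_{\mathcal K}(\mathbf n)=\sum_{G\in\mathcal K,\ V(G)=V(\mathbf n)}w^G .$$
Since $k$ is fixed, this polynomial has polynomially many coefficients. *Computing $Z_{\mathcal K}$* means listing them, given $\mathbf n$ in unary. We write $\mathrm{Free}_k(H)$ for the class of all $k$-colored $H$-free graphs, and $\mathrm{Free}(H)$ when $k=1$.

Let $\beta_k\in\mathit{FO}^2$ say that unary predicates $\mathsf C_1,\dots,\mathsf C_k$ partition the population, and that for all $i\le j$,
$$\forall x,y:\ \mathsf A_{ij}(x,y)\Leftrightarrow \mathsf S(x,y)\wedge \mathsf C_i(x)\wedge \mathsf C_j(y).$$
This theory places no constraint on $\mathsf S$. It only lets the weight of an edge depend on the colors of its ends.

**Proposition 1.** *Let $H$ be a graph.*

*(a) For every $\beta\in\mathit{FO}^2$ there is a $k$ such that the WFOMC of $\alpha_H\wedge\beta$ reduces to computing $Z_{\mathrm{Free}_k(H)}$.*

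*(b) For every $k$, computing $Z_{\mathrm{Free}_k(H)}$ reduces to the WFOMC of $\alpha_H\wedge\beta_k$.*

## 3 Domain Recursion Lifts Every Pattern Inside $P_4$

Domain recursion singles out one individual and reduces the count to counts of the same kind over smaller populations. For $P_4$-free graphs, the useful case analysis is on the connected component of that individual, either in the graph or in its complement.

**Proposition 2.** *If $H\subseteq P_4$, then $\alpha_H$ is a liftable axiom. This remains true when the side theory has counting quantifiers and cardinality constraints.*

**Example 1.** Proposition 2 covers the three examples of [7], and allows any two-variable theory to be added to each.

- *Symmetric transitivity*, on distinct individuals, is $\alpha_{P_3}$.
- *The birthday paradox* asks for a matching between people and days that covers all people. A bipartite graph is a matching exactly when it is $P_3$-free. The bipartition and the covering condition are expressible in $\mathit{FO}^2$.
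- *S4* is the clause $\mathsf S(x_1,y_1)\vee\neg \mathsf S(x_2,y_1)\vee \mathsf S(x_2,y_2)\vee\neg \mathsf S(x_1,y_2)$, where the $x_i$ and the $y_j$ range over disjoint populations. Let the side theory make the first population a clique and the second an independent set. Every induced $P_4$ then has the form $y_1x_2x_1y_2$, and these paths are exactly the violations of S4.

## 4 No Other Pattern Is Liftable

**Theorem 1.** *Let $H$ be a nonempty graph. If $H\subseteq P_4$, then $\alpha_H$ is a liftable axiom. Otherwise there is a $k$ such that the WFOMC of $\alpha_H\wedge\beta_k$ is $\#\mathrm P_1$-hard.*

The hardness proof has three steps. First, forbidding any one of $K_3$, $C_4$, $C_5$ and the diamond can force two permutations to commute, and so can encode tilings. Second, counting $H$-free graphs is at least as hard as counting $H'$-free graphs, when $H'$ is obtained by deleting suitable vertices of minimum degree. Third, such deletions and complementation take every $H\not\subseteq P_4$ to one of the four base graphs.

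**Example 2.** Let $H$ consist of two triangles that share a vertex. Its complement is a four-cycle together with an isolated vertex. Deleting the vertex of minimum degree leaves the base graph $C_4$.

**Example 3.** A stochastic block model has $k$ communities of given sizes, and joins each pair of individuals independently with a probability $p_{ij}$ that depends on their communities. Up to an explicit factor, the probability of obtaining an $H$-free graph is $Z_{\mathrm{Free}_k(H)}$ evaluated at $w_{ij}=p_{ij}/(1-p_{ij})$. If $H\subseteq P_4$, this probability is computable in polynomial time for every fixed $k$. For every other $H$ it is $\#\mathrm P_1$-hard for some fixed $k$.

## 5 Most Patterns Are Hard Without a Side Theory

Given a graph $G$ and a nonempty graph $M_v$ for each of its vertices, **substitution** forms the disjoint union of the $M_v$ and adds all edges between $M_u$ and $M_v$ whenever $uv\in E(G)$. For classes closed under this operation, colors can be simulated by the population size.

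**Theorem 2.** *Let $\mathcal C$ be a class of graphs that contains all edgeless graphs and is closed under isomorphism, induced subgraphs and substitution. Let $\mathcal C_k$ consist of all $k$-colorings of its members. For every fixed $k$, computing $Z_{\mathcal C_k}$ reduces to counting the members of $\mathcal C$ with vertex set $[N]$ and $m$ edges, where $N$ and $m$ are unary.*

A **module** is a set $X$ of vertices such that every other vertex is adjacent to all of $X$ or to none of it. A graph is **prime** if its only nonempty modules are the single vertices and the whole vertex set.

**Theorem 3.** *Let $H$ be a prime graph with at least five vertices. Counting the $H$-free graphs with vertex set $[N]$ and $m$ edges is $\#\mathrm P_1$-complete. In particular, the WFOMC of $\alpha_H$ alone is $\#\mathrm P_1$-hard.*

All paths and cycles on at least five vertices are prime. So is almost every graph: a given set of $s$ vertices in a random $h$-vertex graph is a module with probability $2^{-(s-1)(h-s)}$, and $\sum_{s=2}^{h-1}\binom hs2^{-(s-1)(h-s)}$ tends to zero.

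## 6 Discussion

Kazemi et al. [7] distinguished theories that domain recursion is known to lift, theories it may yet be shown to lift, and theories it cannot lift. For the axioms $\alpha_H$, Theorem 1 leaves no undecided case. A recursion on one individual handles six patterns. Unless every $\#\mathrm P_1$ function is computable in polynomial time, no inference rule makes any other pattern a liftable axiom. Our recursion branches on the component of the chosen individual, and we do not claim that the particular rule set of [7] would discover this step.

The results have three limits. First, hardness of WFOMC is proved with the weights as part of the input, and we do not treat the plain number of $H$-free graphs on $N$ vertices. Second, when $H$ is not prime, our hardness proof needs the side theory $\beta_k$. Third, we classify one forbidden graph at a time. Forbidding more graphs can restore tractability. For example, chordal graphs exclude every cycle of length at least four and can be counted in polynomial time [6]. Clauses that omit some pairs of variables forbid several graphs at once, so they also lie outside Theorem 1.

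## 7 Conclusion

We classified all axioms that forbid one induced subgraph in a symmetric relation. The patterns behind S4, symmetric transitivity and the birthday paradox all lie inside $P_4$, and every pattern outside $P_4$ is hard. For prime patterns, hardness already holds for counting graphs by vertices and edges. Natural next steps are to remove the side theory for the remaining patterns and to classify finite sets of patterns.

## 8 Proofs of the Theorems, Propositions, and Lemmas

### 8.1 Proof of Proposition 1

(a) This is the usual cell decomposition [2]. Skolemization for model counting [21] replaces $\beta$ by a sentence $\forall x\forall y\,\psi(x,y)$, where $\psi$ is quantifier-free and may use new weighted predicates. It preserves the weighted count in conjunction with any sentence over the original predicates, in particular with $\alpha_H$. Nullary predicates are removed by a constant number of cases.

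As colors, take the truth assignments to the atoms in the single variable $x$ that satisfy $\psi(x,x)\wedge\neg\mathsf S(x,x)$. Let $u_i$ be the weight of color $i$. For distinct $x,y$ of colors $i,j$, consider the assignments to the atoms involving both that satisfy $\psi(x,y)\wedge\psi(y,x)$. Let $a_{ij}$ be the total weight of those in which $\mathsf S$ holds in both directions, and $b_{ij}$ the total weight of those in which it holds in neither. Put $N_{ij}=n_in_j$ for $i<j$ and $N_{ii}=\binom{n_i}2$. The WFOMC equals
$$\sum_{|\mathbf n|=N}\binom N{\mathbf n}\prod_i u_i^{n_i}\sum_{G}\ \prod_{i\le j}a_{ij}^{e_{ij}(G)}\,b_{ij}^{N_{ij}-e_{ij}(G)},$$
where $G$ ranges over the $H$-free graphs on $V(\mathbf n)$. The inner sum is computed from the coefficients of $Z_{\mathrm{Free}_k(H)}(\mathbf n)$. Prescribed sizes of unary predicates only restrict the outer sum.

(b) Give true $\mathsf C_i$-atoms weight $y_i$ and true $\mathsf A_{ij}$-atoms weight $z_{ij}$. Set all other weights to $1$. The WFOMC is
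$$\sum_{|\mathbf n|=N}\binom N{\mathbf n}\prod_i y_i^{n_i}\ Z_{\mathrm{Free}_k(H)}(\mathbf n),$$
evaluated at $w_{ij}=z_{ij}$ for $i<j$ and $w_{ii}=z_{ii}^2$. This is a polynomial in a fixed number of variables, of degree at most $N^2$ in each. Interpolation recovers its coefficients. ∎

### 8.2 Proof of Proposition 2

By Proposition 1, it suffices to compute $Z=Z_{\mathrm{Free}_k(H)}$ in polynomial time.

Let $H=P_4$. Disjoint unions and complements of $P_4$-free graphs are $P_4$-free. By Seinsche's theorem [16], if $G$ is $P_4$-free and has at least two vertices, then exactly one of $G$ and $\overline G$ is connected. Let $C(\mathbf n)$ be the part of $Z(\mathbf n)$ contributed by connected graphs, and $\overline C(\mathbf n)$ the part contributed by graphs with connected complement. If $|\mathbf n|=1$, then $Z=C=\overline C=1$.

For $|\mathbf n|\ge2$, single out a vertex, say of color $i$. The number of vertex sets that contain it and have color counts $\mathbf m$ is
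$$B(\mathbf n,\mathbf m)=\binom{n_i-1}{m_i-1}\prod_{j\ne i}\binom{n_j}{m_j}.$$
Case analysis on its component in $G$, and on its component in $\overline G$, gives
$$\overline C(\mathbf n)=\sum_{\mathbf m}B(\mathbf n,\mathbf m)\,C(\mathbf m)\,Z(\mathbf n-\mathbf m),$$
$$C(\mathbf n)=\sum_{\mathbf m}B(\mathbf n,\mathbf m)\,\overline C(\mathbf m)\,Z(\mathbf n-\mathbf m)\prod_{j,l\in[k]}w_{jl}^{\,m_j(n_l-m_l)},$$
and $Z(\mathbf n)=C(\mathbf n)+\overline C(\mathbf n)$. Both sums range over $\mathbf m\le\mathbf n$ with $m_i\ge1$ and $\mathbf m\ne\mathbf n$. There are polynomially many arguments, and each value is a polynomial of polynomial size. With caching, the recursion runs in polynomial time.

The $P_3$-free graphs are the disjoint unions of cliques. For them, $Z(\mathbf 0)=1$ and $Z(\mathbf n)=\sum_{\mathbf m}B(\mathbf n,\mathbf m)K(\mathbf m)Z(\mathbf n-\mathbf m)$. Here $K(\mathbf m)$ is the monomial of the clique on $V(\mathbf m)$, and $\mathbf m=\mathbf n$ is allowed. The cases $K_1$ and $K_2$ are trivial. Complementation replaces each exponent $e_{ij}$ by $N_{ij}-e_{ij}$, which handles $\overline{P_3}$ and $\overline{K_2}$.

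Finally, counting quantifiers and cardinality constraints can be eliminated from a two-variable side theory by a polynomial-time reduction that leaves any axioms unchanged ([11], as stated in [8, Lemma 2.3]). ∎

### 8.3 Proof of Theorem 1

The first statement is Proposition 2. For the second, we need reductions that can be iterated.

A **refinement** of a class $\mathcal K$ of $k$-colored graphs is given by a fixed map $\pi:[k']\to[k]$. It consists of the $k'$-colored graphs that belong to $\mathcal K$ after recoloring by $\pi$. Write $\mathcal K\preceq\mathcal L$ if for every refinement $\mathcal K'$ of $\mathcal K$ there is a refinement $\mathcal L'$ of $\mathcal L$ such that computing $Z_{\mathcal K'}$ reduces to computing $Z_{\mathcal L'}$. This relation is transitive, and every refinement $\mathcal L'$ of $\mathcal L$ satisfies $\mathcal L'\preceq\mathcal L$.

Call a graph $H$ **hard** if computing $Z_{\mathrm{Free}_k(H)}$ is $\#\mathrm P_1$-hard for some $k$. If $H'$ is hard and $\mathrm{Free}(H')\preceq\mathrm{Free}(H)$, then $H$ is hard.

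**Lemma 1.** *Let $\mathcal K$ be a class of $k$-colored graphs, and let $\overline{\mathcal K}$ consist of the complements of its members. Then $\overline{\mathcal K}\preceq\mathcal K$. Moreover, $\mathcal K_0\preceq\mathcal K$ whenever $\mathcal K_0$ is obtained from $\mathcal K$ by imposing a fixed finite set of conditions of the following kinds.*

1. *There are no edges between colors $i$ and $j$, where $i=j$ is allowed.*
2. *Every vertex with color in $I$ has exactly $r$ neighbors with color in $J$.*
3. *Every vertex with color in $I$ has exactly $r$ non-neighbors with color in $J$.*

*Here $I$ and $J$ are disjoint sets of colors, and $r\ge0$ is a constant.*

Put $e_1=(1,0)$ and $e_2=(0,1)$. A **torus system** consists of a finite color set $Q$, a map $\mathrm{pos}:Q\to\mathbb Z_6^2$, and relations $R_1,R_2\subseteq Q^2$ such that $(t,t')\in R_i$ implies $\mathrm{pos}(t')=\mathrm{pos}(t)+e_i$. Let $\mathbf q\in\mathbb N^Q$. A pair $(\sigma,\rho)$ of permutations of $V(\mathbf q)$ is **legal** if, for every $x$, the colors of $(x,\sigma x)$ lie in $R_1$ and the colors of $(x,\rho x)$ lie in $R_2$. Let $\tau(\mathbf q)$ be the number of legal pairs with $\sigma\rho=\rho\sigma$.

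**Lemma 2.** *There is a torus system for which computing $\tau$ is $\#\mathrm P_1$-hard.*

**Lemma 3.** *The graphs $K_3$, $C_4$, $C_5$ and the diamond are hard.*

A **cover** of a connected graph $D$ is a graph whose vertices are partitioned into fibers indexed by $V(D)$. It has a perfect matching between the fibers of any two adjacent vertices of $D$, and no other edges. The common size of the fibers is the number of **sheets**. Every component of a cover is a cover, and a one-sheeted cover is a copy of $D$.

Let $H$ have minimum degree $\delta$, and let $D$ be connected with maximum degree at most $\delta$. A **$D$-piece** of $H$ is a nonempty set of vertices, all of degree $\delta$ in $H$, that induces a connected cover of $D$. A **$D$-remainder** is a graph obtained from $H$ by deleting zero or more $D$-pieces that are pairwise disjoint and have no edges between them.

**Lemma 4.** *Suppose that every $D$-piece of $H$ is one-sheeted. Let $H'$ be a nonempty $D$-remainder such that every $D$-remainder contains an induced copy of $H'$. Then $\mathrm{Free}(H')\preceq\mathrm{Free}(H)$.*

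**Lemma 5.** *Let $H\not\subseteq P_4$, and suppose that neither $H$ nor $\overline H$ is one of the four graphs in Lemma 3. Then Lemma 4 applies to $H$ or to $\overline H$, with a remainder $H'\not\subseteq P_4$ that has fewer vertices than $H$.*

By Lemma 1, a graph is hard exactly when its complement is. Lemmas 3, 4 and 5 now show, by induction on the number of vertices, that every $H\not\subseteq P_4$ is hard. Proposition 1(b) completes the proof. ∎

### 8.4 Proof of Lemma 1

Complementation commutes with refinement and only reindexes the coefficients of $Z$. Under refinement, each listed condition becomes a finite set of conditions of the same kind. Conditions of the first kind are imposed by setting variables to zero. The third kind follows from the second by complementing twice. By transitivity, it remains to impose one condition of the second kind on an arbitrary class $\mathcal K$, and to compute the resulting polynomial from a refinement of $\mathcal K$. The argument is a variant of the cancellations in [11, 21].

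Solving a Vandermonde system gives rationals $\lambda_1,\dots,\lambda_{r+1}$ such that
$$\sum_{t=1}^{r+1}\lambda_t\,t^d=\begin{cases}0,&0\le d<r,\\ 1,&d=r.\end{cases}$$
Split each color $i\in I$ into colors $(i,1),\dots,(i,r+1)$. Give an edge between $(i,t)$ and $j\in J$ the weight $t\,z\,w_{ij}$, where $z$ is a new variable. Give every other edge the variable of its original colors.

Let $V_I$ be the set of vertices with color in $I$. Sum the refined polynomial over all maps $t:V_I\to[r+1]$, with coefficient $\prod_v\lambda_{t(v)}$. A summand depends only on the sizes of the refined color classes, so polynomially many oracle calls suffice. If $d_G(v)$ is the number of neighbors of $v$ with color in $J$, the sum equals
$$\sum_{G\in\mathcal K,\ V(G)=V(\mathbf n)}w^G\prod_{v\in V_I}\Big(z^{d_G(v)}\sum_{t=1}^{r+1}\lambda_t\,t^{d_G(v)}\Big).$$
A graph contributes zero if some $d_G(v)<r$. Hence the coefficient of $z^{r|V_I|}$ is the sum of $w^G$ over the graphs with $d_G(v)=r$ for all $v\in V_I$. ∎

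### 8.5 Proof of Lemma 2

We use the following result [8, Lemma 3.2]. There is a finite set of tiles, with horizontal and vertical compatibility relations and four distinguished tiles $t_1,\dots,t_4$, for which this problem is $\#\mathrm P_1$-hard: given $a,b\ge1$ in unary, count the tilings of the square of side $s=a+b+2$ whose first row is $t_1t_2t_3^at_4^b$. We place the square on a torus with a blank margin. (For a related hardness result with two unary functions, see [12].)

**The torus system.** A color has four parts: a position in $\mathbb Z_6^2$, a column letter in $\{1,2,3,4,*\}$, a row letter in $\{F,I,*\}$, and a content. The content is blank if either letter is $*$, and is a tile otherwise. For $j\in[4]$, a color with letters $(j,F)$ must have content $t_j$. A color with letters $(1,F)$ must have position $(0,0)$.

A pair of colors is in $R_1$ if the following hold:

- the position increases by $e_1$, and the row letter is unchanged;
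- the pair of column letters is one of $12$, $23$, $33$, $34$, $44$, $4*$, $**$, $*1$;
- the contents are horizontally compatible, if neither is blank.

A pair of colors is in $R_2$ if the following hold:

- the position increases by $e_2$, and the column letter is unchanged;
- the pair of row letters is one of $FI$, $II$, $I*$, $**$, $*F$;
- the contents are vertically compatible, if neither is blank.

**Transitive pairs.** Let $\tau_0(\mathbf q)$ count the legal commuting pairs that generate a transitive group, and put $\mathbf q!=\prod_t q_t!$. Decomposing a pair into its orbits gives
$$\sum_{\mathbf q}\tau(\mathbf q)\frac{x^{\mathbf q}}{\mathbf q!}=\exp\Big(\sum_{\mathbf q\ne\mathbf 0}\tau_0(\mathbf q)\frac{x^{\mathbf q}}{\mathbf q!}\Big).$$
The number of variables is fixed. Taking a truncated logarithm therefore reduces $\tau_0$ to $\tau$.

**Fixing the shape.** Given $a$ and $b$, put $M=6s$ and consider the words
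$$u=1\,2\,3^a\,4^b\,{*}^{M-s},\qquad v=F\,I^{s-1}\,{*}^{M-s},$$
both indexed by $\mathbb Z_M$ starting at $0$. Call $\mathbf q$ *suitable* if each pair of letters occurs in $V(\mathbf q)$ as often as it occurs among the $M^2$ pairs $(u_i,v_j)$. We claim that the number of tilings is
$$\sum_{\mathbf q\text{ suitable}}\frac{\tau_0(\mathbf q)}{\mathbf q!}.\tag{1}$$

Take a legal commuting transitive pair for a suitable $\mathbf q$. Exactly one element $o$ has letters $(1,F)$, and every element has the form $\sigma^i\rho^jo$. This element has the column letter of $\sigma^io$ and the row letter of $\rho^jo$. If its row letter is $F$, then $\rho^jo$ has letters $(1,F)$ and so equals $o$. Thus the elements with row letter $F$ are exactly the $\sigma$-orbit of $o$.

This orbit therefore has length $M$. Its column letters follow the allowed transitions and have the same multiplicities as in $u$, so they spell $u$. In the same way, the $\rho$-orbit of $o$ has length $M$ and spells $v$. The map $(i,j)\mapsto\sigma^i\rho^jo$ is then a surjection from $\mathbb Z_M^2$ onto a set of $M^2$ elements, and hence a bijection. In these coordinates the positions are determined, and the nonblank contents form a tiling of the square with the required first row.

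Conversely, every such tiling gives one colored torus, since $6$ divides $M$. An isomorphism between two such tori preserves $o$, $\sigma$ and $\rho$, so it preserves coordinates. Different tilings therefore give non-isomorphic tori, and no torus has a nontrivial automorphism. A torus with color counts $\mathbf q$ contributes exactly $\mathbf q!$ to $\tau_0(\mathbf q)$. This proves (1), and the sum has polynomially many terms. ∎

### 8.6 Proof of Lemma 3

Take the torus system of Lemma 2 and an input $\mathbf q\neq\mathbf 0$. For $z\in\mathbb Z_6^2$, let $W_z\subseteq V(\mathbf q)$ be the set of vertices whose color has position $z$. If these sets differ in size, then $\tau(\mathbf q)=0$. So assume that all have size $n$.

All conditions imposed below are of the kinds in Lemma 1, and all edges not mentioned are forbidden. It suffices to show, for each of the four graphs $H$, that the number of $H$-free graphs satisfying the conditions is a known positive multiple of $\tau(\mathbf q)$.

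For every $z$ and $i\in\{1,2\}$, require a perfect matching between $W_z$ and $W_{z+e_i}$ that uses only color pairs in $R_i$. Call these edges *horizontal* for $i=1$ and *vertical* for $i=2$. The choices of these edges correspond bijectively to the legal pairs $(\sigma,\rho)$, commuting or not.

We will also add *diagonal* edges between $W_z$ and $W_{z+e_1+e_2}$. If at most five of the steps $\pm e_1,\pm e_2,\pm(e_1+e_2)$ sum to zero modulo $6$, then they sum to zero in $\mathbb Z^2$. In particular, the positions of a triangle form one of the $72$ *faces*
$$\{z,\ z+e_1,\ z+e_1+e_2\},\qquad \{z,\ z+e_2,\ z+e_1+e_2\}.$$

**The triangle.** Require that the *non-edges* between $W_z$ and $W_{z+e_1+e_2}$ form a perfect matching. Write $\theta x$ for the non-neighbor of $x\in W_z$ in $W_{z+e_1+e_2}$, and call the resulting graph $G(\sigma,\rho,\theta)$. Its triangles are the sets $\{x,\sigma x,\rho\sigma x\}$ with $\rho\sigma x\ne\theta x$, and the sets $\{x,\rho x,\sigma\rho x\}$ with $\sigma\rho x\ne\theta x$. So it is triangle-free exactly when $\theta=\rho\sigma=\sigma\rho$. The count is $\tau(\mathbf q)$.

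**The diamond.** For each $z$, add to $G(\sigma,\rho,\theta)$ one vertex $c_z$ of a new color, adjacent exactly to $W_z\cup W_{z+e_1}$. The new triangles are the sets $\{c_z,x,\sigma x\}$ with $x\in W_z$, and no two of them share an edge. So there is no diamond if $G(\sigma,\rho,\theta)$ is triangle-free.

Conversely, a triangle of $G(\sigma,\rho,\theta)$ has a horizontal edge, say between $W_z$ and $W_{z+e_1}$. Its third vertex is not adjacent to $c_z$, so the triangle and $c_z$ induce a diamond. The count is again $\tau(\mathbf q)$.

**The five-cycle.** Subdivide every vertical edge of $G(\sigma,\rho,\theta)$ twice. To express this, introduce for each color $t$ two new colors $t'$ and $t''$, each with $q_t$ vertices. Require perfect matchings between $t$ and $t'$, and between $t'$ and $t''$. Let the vertical matching into $W_{z+e_2}$ start from the colors $t''$ with $\mathrm{pos}(t)=z$, instead of from the colors $t$. Each $\rho$ now arises in $(\mathbf q!)^2$ ways.

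Horizontal and diagonal edges change the parity of the first coordinate of the position. Hence every odd cycle contains a whole subdivided edge, which is a path of length three. There are thus no triangles, and every five-cycle is induced. A five-cycle consists of one subdivided edge and two horizontal or diagonal edges. Since every triangle of $G(\sigma,\rho,\theta)$ has exactly one vertical edge, the five-cycles correspond to those triangles. The count is $(\mathbf q!)^2\tau(\mathbf q)$.

**The four-cycle.** This time require that the diagonal *edges* form perfect matchings, described by a permutation $\theta$. For each face, add $n$ *apex* vertices of a new color, perfectly matched to each of the three sets $W_z$ of that face. Add one further vertex $c$, adjacent to all of $V(\mathbf q)$ and to no apex.

Suppose the graph is $C_4$-free. If an apex had two nonadjacent neighbors, they would induce a four-cycle with the apex and $c$. So the neighbors of every apex form a triangle. Every $x\in W_z$ is adjacent to an apex of each of the two faces displayed above. The two resulting triangles give $\theta x=\rho\sigma x$ and $\theta x=\sigma\rho x$.

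Conversely, suppose that $\theta=\rho\sigma=\sigma\rho$. Over each face there are exactly $n$ triangles, and they are disjoint. The apexes can be assigned to the triangles in $(n!)^{72}$ ways. We check that each resulting graph is $C_4$-free. An apex lies on no induced four-cycle, because its neighborhood is a clique. Neither does $c$, because it is adjacent to all other non-apex vertices. A four-cycle inside $V(\mathbf q)$ through a vertex $x$ has steps that sum to zero in $\mathbb Z^2$. It is therefore the image of a four-cycle of the triangular lattice under the homomorphism $(i,j)\mapsto\sigma^i\rho^jx$. Every four-cycle of that lattice has a chord, and so does its image. The count is $(n!)^{72}\tau(\mathbf q)$. ∎

### 8.7 Proof of Lemma 4

Fix $k$. Given $\mathbf n\in\mathbb N^k$, we must compute $Z_{\mathrm{Free}_k(H')}(\mathbf n)$. Put $V=V(\mathbf n)$, $h=|V(H)|$ and $t=|V(D)|$. We may assume that $|V|\ge\delta$, since smaller inputs can be handled directly.

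For $d\in V(D)$, let $r_d=\delta-\deg_D(d)$. An **attachment** assigns to each $d$ a subset of $V$ of size $r_d$. Let $\mathcal A$ be the set of attachments. Its size $A=\prod_d\binom{|V|}{r_d}$ is polynomial in $|V|$. *Adding* an attachment to a graph on $V$ means adding a new copy of $D$ and joining each of its vertices to the assigned subset. Every new vertex has degree $\delta$.

**Step 1: how a copy of $H$ meets the new vertices.** Consider a graph formed from a graph on $V$ and a disjoint cover of $D$, where each vertex in the fiber of $d$ has exactly $r_d$ neighbors in $V$. Suppose an induced copy of $H$ contains a vertex $v$ of the cover. Then $v$ has degree at least $\delta$ in the copy and exactly $\delta$ in the whole graph, so the copy contains all neighbors of $v$.

It follows that the copy contains the whole component of $v$ in the cover, and that this component is a $D$-piece of the copy. This has two consequences.

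(i) No induced copy of $H$ meets a component with more than one sheet.

(ii) The part in $V$ of an induced copy of $H$ is a $D$-remainder.

For a graph $G$ on $V$, let $G^+$ be obtained by adding every attachment $h$ times. Then
$$G^+\text{ is }H\text{-free}\iff G\text{ is }H'\text{-free}.\tag{2}$$
Indeed, if $G^+$ contains an induced $H$, then $G$ contains a remainder by (ii), and hence an induced $H'$. Conversely, suppose $G$ contains an induced $H'$. Each piece deleted from $H$ to obtain $H'$ is a copy of $D$ whose vertex $d$ has exactly $r_d$ neighbors in $H'$. It thus defines an attachment. There are at most $h$ such pieces, with no edges between them, so $G^+$ contains an induced $H$.

**Step 2: counting with a cover.** Add a new color for each $d\in V(D)$, with $M$ vertices. Require that the new vertices form a cover of $D$ whose fibers are these color classes, and that each vertex of color $d$ have exactly $r_d$ neighbors in $V$. By Lemma 1, the polynomial of the $H$-free graphs satisfying these conditions can be computed with an oracle for one fixed refinement of $\mathrm{Free}(H)$. Set all variables that involve a new color to $1$, and call the result $Y_M$.

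**Step 3: removing components with several sheets.** For a map $f:[j]\to\mathcal A$, let $G+f$ be obtained from $G$ by adding the attachments $f(1),\dots,f(j)$. Define
$$X_j=\sum_{G\text{ on }V}w^G\cdot\big|\{f:[j]\to\mathcal A\ :\ G+f\text{ is }H\text{-free}\}\big| .$$
In labeled fibers of size $M$, a set of $j$ one-sheeted components can be chosen in $c_{M,j}=\binom Mj^t(j!)^{t-1}$ ways. Let $u_M$ be the number of covers on these fibers that have no one-sheeted component, with $u_0=1$. These numbers are computed successively from
$$(M!)^{|E(D)|}=\sum_{j=0}^Mc_{M,j}\,u_{M-j}.$$
If a cover has exactly $j$ one-sheeted components, its other vertices can choose their neighbors in $V$ in $A^{M-j}$ ways. By (i), those vertices have no effect on $H$-freeness. Hence
$$Y_M=\sum_{j=0}^Mc_{M,j}\,u_{M-j}\,A^{M-j}X_j .$$
This system is triangular with nonzero diagonal. So $X_0,\dots,X_M$ can be computed from $Y_0,\dots,Y_M$.

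**Step 4: forcing every attachment to occur.** An induced copy of $H$ meets at most $h$ added copies of $D$. Thus, for a given $G$, whether $G+f$ is $H$-free depends only on the numbers
$$\mu(a)=\min\big(|f^{-1}(a)|,h\big),\qquad a\in\mathcal A.$$
Call $\mu\in\{0,\dots,h\}^{\mathcal A}$ *safe for $G$* if it gives an $H$-free graph. Put $g_i(x)=x^i/i!$ for $i<h$, and $g_h(x)=e^x-\sum_{i<h}x^i/i!$. Then
$$\sum_{j\ge0}X_j\frac{x^j}{j!}=\sum_Gw^G\sum_{\mu\text{ safe for }G}\ \prod_{a\in\mathcal A}g_{\mu(a)}(x)=\sum_{b=0}^AL_b(x)\,e^{bx},$$
where each $L_b$ is a polynomial in $x$ of degree at most $hA$, with coefficients in $\mathbb Q[w]$.

Only the constant map $\mu=h$ contributes to $e^{Ax}$, and it does so with coefficient $1$. By (2),
$$L_A=\sum_{G:\ G^+\text{ is }H\text{-free}}w^G=Z_{\mathrm{Free}_k(H')}(\mathbf n).$$

It remains to compute $L_A$. Put $R=(A+1)(hA+1)$. The $R$ functions $x^ie^{bx}$, for $0\le i\le hA$ and $0\le b\le A$, form a basis of the solutions of
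$$\prod_{b=0}^A\Big(\frac{d}{dx}-b\Big)^{hA+1}y=0 .$$
A solution of this equation is determined by its derivatives of orders $0,\dots,R-1$ at zero. Therefore $X_0,\dots,X_{R-1}$ determine the coefficients of all $L_b$ through a nonsingular linear system. The system has polynomial dimension and integer entries of polynomial bit length. We solve it once for each monomial in $w$. Only values $M<R$ are needed in Step 2, so the whole reduction takes polynomial time. ∎

### 8.8 Proof of Lemma 5

Let $h=|V(H)|$, so $h\ge3$. We may replace $H$ by its complement at any point.

**Regular graphs with a triangle.** Let $H$ be $d$-regular. After complementing if necessary, $h\le2d+1$, and so $H$ is connected. Suppose first that $H$ has a triangle $T$. Since $H\ne K_3$, we have $d\ge3$. Exactly $3(d-2)$ edges leave $T$.

We show that $D=H-T$ is connected. A component of $D$ with $s$ vertices has $s\ge d-2$. It sends at least $s(d+1-s)$ edges to $T$, and it sends at least one because $H$ is connected. Suppose there are several components. A component of size $d-2$ would use all $3(d-2)$ edges and leave none for the others. So all components have size at least $d-1$. Their total size is $h-3\le2d-2$, so there are exactly two, each of size $d-1$. Together they send at least $4(d-1)>3(d-2)$ edges to $T$, a contradiction.

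Next, $H$ has no induced cover of $D$, connected or not, with two or more sheets. Such a cover has at least $2(h-3)$ vertices. It is not all of $H$, because $D$ has a vertex of degree less than $d$. Hence $2(h-3)\le h-1$, that is, $h\le5$. With $d\ge3$, this forces $H$ to be $K_4$ or $K_5$. But two vertices in the same fiber are nonadjacent, a contradiction.

Thus every $D$-piece is one-sheeted, and a remainder arises by deleting at most one piece. Every piece meets exactly $d(h-3)-|E(D)|$ edges of $H$, as $V(D)$ does. Deleting it leaves three vertices and three edges. So Lemma 4 applies with $H'=K_3$.

**Regular graphs without a triangle.** Now let $H$ be $d$-regular and triangle-free, with $h\le2d+1$. The neighborhoods $X$ and $Y$ of the two ends of an edge are disjoint independent sets of size $d$. So $h$ is $2d$ or $2d+1$.

If $h=2d+1$, let $v$ be the remaining vertex. Counting the edges between $X$ and $Y$ from both sides shows that $v$ has $d/2$ neighbors in each. A neighbor of $v$ in $X$ has $d-1$ neighbors in $Y$, none of them adjacent to $v$. Hence $d/2\le1$, and $H=C_5$, which is excluded.

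If $h=2d$, then $H=K_{d,d}$, and $d\ge3$ because $H\ne C_4$. Take $D=K_{d-2,d-2}$. Every connected $(d-2)$-regular induced subgraph of $H$ is a copy of $D$, and any two disjoint copies are joined by an edge. So Lemma 4 applies with $H'=C_4$.

**Irregular graphs: the general case.** Let $H$ be irregular. Then $h\ge4$, since both irregular graphs on three vertices lie in $P_4$. Let $L$ be the set of vertices of minimum degree $\delta$, and $U$ the set of vertices of maximum degree $\gamma$. Let $M$ be the set of remaining vertices.

Suppose that $H-L\not\subseteq P_4$. Let $D$ be a component of $H[L]$ with the most vertices. A $D$-piece is a connected subset of $L$ with at least $|V(D)|$ vertices. So the $D$-pieces are exactly the components of $H[L]$ isomorphic to $D$. Deleting all of them gives a remainder $H'$ that is contained in every remainder and contains $H-L$. This is the required graph. If $H-U\not\subseteq P_4$, the same argument applies to $\overline H$.

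**Irregular graphs: finding the exceptions.** Assume now that $H-L\subseteq P_4$ and $H-U\subseteq P_4$. Put $a=|L|$ and $b=|U|$. After complementing if necessary, $a\le b\le4$. Let $s_U$ be the sum of the degrees in $H-L$ of the vertices of $U$. Let $s_L$ be the sum of the degrees in $H-U$ of the vertices of $L$. Counting the edges between $L$ and $U$ from both sides gives
$$b\gamma-a\delta=s_U-s_L.\tag{3}$$

Suppose that $M\ne\emptyset$. Then $\gamma-\delta\ge2$, so the left side of (3) is at least $2b$. Since $s_U\le2b$, every vertex of $U$ has degree two in $H-L$, and $s_L=0$. In particular $b\le2$.

- If $b=2$, then $H-L=P_4$ and $M$ consists of its ends. So $H-U$ is edgeless with at least three vertices, a contradiction.
- If $b=1$, then $H-U$ has at least three vertices, one of which is isolated. So $H-U=\overline{P_3}$ and $M$ is an edge. Then $H-L$ is a triangle, a contradiction.

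Hence $M=\emptyset$, and so $b\ge2$, $s_U=2|E(H[U])|$ and $s_L=2|E(H[L])|$. There are three cases.

- *$b=2$.* Then $a=2$. By (3), $U$ is an edge, $L$ is a non-edge, and $\gamma=\delta+1$. For $\delta=0,1,2$ we obtain the complement of the diamond, $P_4$, and the diamond, respectively. All three are excluded.
- *$a\ge3$.* If $a=b$, the left side of (3) is at least $3$ and the right side is at most $2$. If $a=3$ and $b=4$, the left side is at least $\gamma+3\ge5$ and the right side is at most $4$. Both are impossible.
- *$a\le2$ and $b\ge3$.* The left side of (3) is at least $(b-2)\gamma+2\ge3$. This rules out $H[U]=\overline{P_3}$. So $H[U]$ is a path, $s_U=2b-2$ and $\gamma\ge2$. Now (3) forces $\gamma=2$, $a=2$, $\delta=1$ and $s_L=0$. Thus $H$ is $P_5$ or $P_6$.

**The two remaining paths.** Number the vertices $1,2,\dots$ along the path, and pass to the complement.

In $\overline{P_5}$, the vertices of minimum degree are $2,3,4$, and the only edge among them joins $2$ and $4$. Take $D=K_2$. The only piece is $\{2,4\}$, and deleting it leaves the triangle $\{1,3,5\}$.

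In $\overline{P_6}$, the vertices of minimum degree induce the path $4,2,5,3$. Take $D=P_3$. The only pieces are $\{4,2,5\}$ and $\{2,5,3\}$, and they intersect. Deleting them leaves the triangles $\{1,3,6\}$ and $\{1,4,6\}$, respectively.

In both cases Lemma 4 applies with $H'=K_3$. ∎

### 8.9 Proof of Theorem 2

Let $F_N(x)=\sum_G x^{|E(G)|}$, where $G$ ranges over the members of $\mathcal C$ on $[N]$. The oracle gives the coefficients of $F_N$. Given $\mathbf n\in\mathbb N^k$, put $N=|\mathbf n|$ and $s_i=2^i$. The sums $s_i+s_j$ with $i\le j$ are pairwise distinct. We first compute $Z_{\mathcal C_k}(\mathbf n)$ modulo a prime $p>N^2$.

Replace each vertex $v\in V(\mathbf n)$ of color $i$ by a block $B_v$, a copy of the cyclic group of order $p^{s_i}$. The blocks have $N'=\sum_in_ip^{s_i}$ elements in total. The $p$-group $\prod_vB_v$ acts on their union by translating each block independently. It therefore acts on the members of $\mathcal C$ with this vertex set, and preserves the number of edges. Every orbit that is not a fixed point has size divisible by $p$. So only the fixed graphs contribute to $F_{N'}$ modulo $p$.

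A graph is fixed exactly when it is translation-invariant inside each block, and has all edges or no edges between any two blocks. Such a graph arises in a unique way by substituting translation-invariant graphs $M_v$ into a graph $G$ on $V(\mathbf n)$. By the closure assumptions, it belongs to $\mathcal C$ exactly when $G$ and all $M_v$ do. Its number of edges is
$$\sum_{i\le j}e_{ij}(G)\,p^{s_i+s_j}+\sum_v|E(M_v)| .$$
The same orbit argument, applied to one block of color $i$, shows that the sum of $x^{|E(M)|}$ over its translation-invariant graphs $M\in\mathcal C$ is congruent to $F_{p^{s_i}}(x)$. Consequently,
$$F_{N'}(x)\ \equiv\ Z_{\mathcal C_k}(\mathbf n)\Big|_{w_{ij}=x^{p^{s_i+s_j}}}\ \cdot\ \prod_{i=1}^kF_{p^{s_i}}(x)^{n_i}\pmod p .$$

Each $F_{p^{s_i}}$ has constant term $1$, because $\mathcal C$ contains the edgeless graphs. So we can divide by the last product in $\mathbb F_p[x]$. Since $e_{ij}(G)<p$ and the numbers $s_i+s_j$ are distinct, the substitution sends different monomials of $Z_{\mathcal C_k}(\mathbf n)$ to different powers of $x$. We thus obtain every coefficient modulo $p$.

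The coefficients are nonnegative integers less than $2^{N^2}$. Repeat the computation for the first $N^2$ primes greater than $N^2$, and apply the Chinese remainder theorem. These primes are polynomially bounded in $N$ by Chebyshev's estimate. Since $k$ is fixed, all queried population sizes are polynomially bounded too. ∎

### 8.10 Proof of Theorem 3

The problem is in $\#\mathrm P_1$: guess a graph on $[N]$, count its edges, and test all sets of $|V(H)|$ vertices.

The class of $H$-free graphs is closed under induced subgraphs. It contains all edgeless graphs, because a prime graph on at least five vertices has an edge. To see that it is closed under substitution, suppose that substituting graphs $M_v$ into $G$ produces an induced copy of $H$. The copy meets each $M_v$ in a module of the copy. As $H$ is prime, the copy either lies inside one $M_v$ or meets every $M_v$ in at most one vertex. So some $M_v$, or $G$ itself, contains an induced $H$.

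Since $H\not\subseteq P_4$, the proof of Theorem 1 gives a $k$ for which computing $Z_{\mathrm{Free}_k(H)}$ is $\#\mathrm P_1$-hard. Theorem 2 reduces this problem to counting $H$-free graphs by vertices and edges.

Finally, give true $\mathsf S$-atoms weight $x$ and false ones weight $1$. The WFOMC of $\alpha_H$ is then $F_N(x^2)$, and interpolation recovers the counts. ∎
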